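# Cascades: The Price of Degree in Learning Nonlinear Interpolants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NIL algorithm of Chen et al. learns a polynomial interpolant by feeding counterexamples to a support vector machine. Its user has to guess the degree $m$ of the kernel. We ask what happens when the guess is too high, and show that the answer is governed by finite point configurations that we call cascades. Their largest height $\Lambda$ can be computed by quantifier elimination. For compact inputs, up to an arbitrarily small perturbation, the worst-case distance from a sample to the learned boundary is $(\Lambda+o(1))^{-m}$ as the even degree $m$ grows. The worst-case number of rounds is exponential exactly when $\Lambda>1$, which is a condition on three points, and it equals $(\Lambda+o(1))^m$ for one common variable. Under a simple geometric condition, almost every dense sample yields an exponentially fragile classifier. Normalizing the kernel and dropping the bias removes both defects and bounds the number of rounds independently of the degree.

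## 1 Introduction

A Craig interpolant explains why two formulas contradict each other using only their common variables. McMillan [12] made interpolants a basic tool of model checking, and D'Silva et al. [4] studied the role of their logical strength. For nonlinear real arithmetic, Gan et al. [5] computed polynomial interpolants of compact sets by semidefinite programming, Korda et al. [10] bounded the degree needed, and Wu et al. [16] treated unbounded sets.

Sharma et al. [13] proposed instead to learn interpolants with support vector machines (SVMs). Chen et al. [2] extended this idea to polynomial kernels in their algorithm NIL. They argued that the optimal margin gives interpolants of medium strength that resist perturbations in the feature space. NIL takes the degree $m$ as an input, and the right value is rarely known. A degree that is too low excludes all interpolants. *What does a degree that is too high cost?*

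Earlier analyses leave this open. Li and Long [11] showed that retraining an SVM obeys the perceptron mistake bound, and Har-Peled et al. [7] proved a similar bound with a counterexample oracle. These bounds depend on the margin in the feature space, and here they can be off by an exponential factor (Sect. 3.3). Akaho [1] pointed out that this margin differs from the margin in the input space. Keerthi and Lin [9] analyzed limits of SVMs with the Gaussian kernel. Our passage from sums of high powers to maxima is the usual tropical limit [15]. The tropical SVMs of [14] are different objects, since they optimize a tropical margin directly.

In this paper we determine the exponential rate at which the SVM loses robustness in the input space, and we characterize when NIL needs exponentially many rounds. We also analyze a repair. Its ingredients are known: kernel normalization [6], and the link between narrow kernels and Hart's condensed nearest-neighbour rule [3, 8].

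**Example 1.** Let $\phi$ be $0\le x\le1\vee 4\le x\le5$ and let $\psi$ be $2\le x\le 3$. The two sets are at distance $1$ and have a quadratic interpolant. At a large even degree $m$, *every* interpolant that NIL can return has a boundary point within $1.3^{-m}$ of a model of $\phi$. The worst-case number of rounds is $(2.2+o(1))^m$. If the disjunct $4\le x\le5$ is deleted, polynomially many rounds suffice.

Sect. 2 fixes notation, and Sect. 3 introduces cascades and the normalized algorithm. Sect. 4 states the theorems and Sect. 5 applies them to benchmarks. Sect. 6 shows that the bounds meet after a small perturbation, and Sect. 7 concludes.

## 2 Preliminaries

For $x,y\in\mathbb R^n$ put
$$\hat x=(1,x),\qquad \rho(x)=\|\hat x\|,\qquad [x,y]=|1+x\cdot y|,\qquad \angle(x,y)=\arccos\frac{[x,y]}{\rho(x)\rho(y)} .$$
The angle $\angle$ is the usual metric of projective space, and $\angle(x,y)\le\|x-y\|$.

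### 2.1 Interpolants

Let $A,B\subset\mathbb R^n$ be the projections of the models of $\phi$ and $\psi$ onto their common variables. The formula $f>0$ is an *interpolant* if it holds throughout $A$ and nowhere on $B$.

Except in Theorem 5, the sets $A$ and $B$ are nonempty, disjoint and compact. Let $X=A\cup B$ and $R=\max_X\|x\|$. Fix $q\in(0,1)$ with $\cos\angle(x,y)\le q$ on $A\times B$. The *label* $\sigma$ is $1$ on $A$ and $-1$ on $B$. A *sample* is a finite subset of $X$ containing both labels.

### 2.2 Support Vector Machines

NIL uses the kernel $(\beta\,x\cdot y+\theta)^m$. For fixed $\beta,\theta>0$, rescaling reduces it to
$$\kappa(x,y)=(1+x\cdot y)^m.$$
Throughout, **$m$ is even**, so that $\kappa\ge0$. If $1+x\cdot y>0$ on $X\times X$, then Theorems 1–3 hold for odd $m$ too, with the same proofs.

The space $\mathbb R[x]_m$ has dimension $D=\binom{n+m}{n}$ and carries the inner product for which $\langle w,\kappa(y,\cdot)\rangle=w(y)$. Thus $|w(y)|\le\|w\|\rho(y)^m$. The SVM of a sample $S$ is $f_S=w+b$, where $w\in\mathbb R[x]_m$ and $b\in\mathbb R$ minimize $\|w\|$ subject to $\sigma\cdot(w+b)\ge1$ on $S$. As in the theorems of [2], arithmetic is exact.

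By the standard optimality conditions, a feasible $f=w+b$ is optimal if and only if there are multipliers $\alpha_y\ge0$ with
$$w=\sum_{y\in S}\sigma(y)\alpha_y\kappa(y,\cdot),\qquad \sum_{y\in S}\sigma(y)\alpha_y=0,\qquad \alpha_y>0\Rightarrow\sigma(y)f(y)=1. \tag{1}$$
Then $\|w\|^2=\sum\alpha_y$. Points with $\alpha_y>0$ are *support vectors*. The second equation just says $w(0)=0$, so by Carathéodory's theorem we may assume that there are at most $D$ support vectors.

## 3 Learning Interpolants of High Degree

### 3.1 The Core Loop

NIL starts from any sample $S$. In each round it computes $f_S$ and stops if $f_S>0$ is an interpolant. Otherwise it adds a nonempty finite set of misclassified points of $X$ to $S$. Let $N_m$ be the largest number of rounds, over all initial samples and all choices of counterexamples.

The pseudocode in [2] supplies a counterexample for each failed entailment, whereas we ask for at least one in total. Our upper bounds, and all claims of Example 1, hold under both conventions.

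A perturbation of $\phi$ or $\psi$ moves points of the input space. We therefore measure robustness by the *clearance* and its worst case,
$$\operatorname{cl}(S)=\operatorname{dist}\bigl(S,\{f_S=0\}\bigr),\qquad c_m=\inf_S\operatorname{cl}(S).$$

### 3.2 Cascades

A kernel term that has size $1$ at its support vector $y$ is exponentially large wherever $x\cdot y>\|y\|^2$. A sample point of the other label in that region needs an equally large term of its own. The two terms cancel at that point, so the classifier is very steep there. The new term may overwhelm a further point, and so on. The process starts from two points, because (1) makes the multipliers of the two labels balance.

**Definition 1 (Cascade).** Let $z_0,\dots,z_k\in X$, with $k\ge2$, have alternating labels. Define the functions $\ell_i(x)=\omega_i[z_i,x]$ recursively by
$$\omega_0=\omega_1=\frac1{\max\{\rho(z_0)^2,\rho(z_1)^2\}},\qquad L_j=\ell_{j-1}(z_j),\quad \omega_j=\frac{L_j}{\rho(z_j)^2}\quad(j\ge2).$$
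The sequence is a *cascade* of *height* $L_k$ if
$$L_j\ge1\quad\text{and}\quad L_j\ge\ell_i(z_j)\qquad(2\le j\le k,\ 0\le i\le j-2).$$
It is *strict* if all these inequalities are strict.

Let $\Lambda$ be the supremum of the heights of cascades. Let $\Lambda^\circ$ be the supremum over cascades in the interior of $X$. An empty supremum is $1$.

Cascades have bounded length (Lemma 3). The same lemma shows that $\Lambda>1$ if and only if there are $z_0,z_2$ of one label and $z_1$ of the other with
$$[z_1,z_2]>\max\{\rho(z_0)^2,\rho(z_1)^2\},\qquad [z_1,z_2]\ge[z_0,z_2]. \tag{2}$$

### 3.3 Comparison with Margin-Based Bounds

The bounds of [7, 11] have the form $(\Delta/\gamma)^2$, where $\Delta$ is the radius or diameter of the data in the feature space and $\gamma$ is the margin there. In Example 1 this quantity is at least of order $(26/5)^m$, while the true base is $11/5$. For $A=[0,1]$ and $B=[2,3]$ it is at least of order $2^m$, while $N_m$ is polynomially bounded.

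### 3.4 A Variant of NIL

*Normalized NIL* runs the same loop with the candidate
$$g_S=\operatorname{argmin}\bigl\{\|g\| : g\in\mathbb R[x]_m,\ \sigma g\ge\rho^m\text{ on }S\bigr\}.$$
This is the SVM without bias for the kernel $\kappa(x,y)/(\rho(x)\rho(y))^m$. The candidate is still a single polynomial of degree at most $m$.

## 4 Robustness, Complexity and Convergence

All proofs are in Appendix A. The first result shows that medium strength is lost unless the two labels are almost equally far from the origin. It covers the final sample of a run as well as the earlier ones.

**Theorem 1 (Loss of medium strength).** *There is a constant $C$ such that the following holds for all large $m$ and all samples $S$. Let $r_A$ and $r_B$ be the distances from the origin to $S\cap A$ and $S\cap B$, and put $r=r_B-C(\log m)/m$. If $r_A\le r$, then $f_S>0$ on the whole ball $\|x\|\le r$, and hence $\operatorname{cl}(S)\le C(\log m)/m$. The symmetric statement holds with the labels exchanged.*

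Cascades determine whether the loss is polynomial or exponential.

**Theorem 2 (Worst-case clearance).** *We have*
$$\Lambda^\circ\le\liminf_{m\to\infty}c_m^{-1/m}\le\limsup_{m\to\infty}c_m^{-1/m}\le\Lambda .$$
*If there is no cascade, then $c_m\ge m^{-O(1)}$.*

**Theorem 3 (Number of rounds).** *We have*
$$\Lambda^\circ\le\liminf_{m\to\infty}N_m^{1/m}\le\limsup_{m\to\infty}N_m^{1/m}\le\Lambda^n .$$
*If there is no cascade, then $N_m\le m^{O(1)}$. If $\Lambda^\circ>1$ and $m_0$ is large, then the loop that uses degree $m_0+2t$ in round $t$ has an infinite run.*

The last claim shows that raising the degree during a run can prevent termination, even though an interpolant exists at every degree used.

Exponential fragility also occurs for typical samples. Call $S$ *$\zeta$-dense* if every point of $X$ is within $\zeta$ of a point of $S$ with the same label.

**Theorem 4 (Convergence on a fixed sample).**

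*(a) For every sample $S$ there is a finite arrangement of hyperplanes such that, on each open cell, the sign of $f_S$ converges pointwise to a constant as $m\to\infty$.*

*(b) Let $A$ and $B$ have nonempty interiors, with $\operatorname{dist}(0,A)<\operatorname{dist}(0,B)$. Suppose that the ray $\{ty:t>1\}$ meets $A$ for every point $y\in B$ nearest to the origin. Suppose also that $\operatorname{dist}(0,B)\ge1$, or that $1+x\cdot y>0$ on $X\times X$. Then there are $\lambda>1$ and $\zeta>0$ such that Lebesgue-almost every $\zeta$-dense sample of any given size satisfies $\operatorname{cl}(S)\le\lambda^{-m}$ for all large $m$.*

By (a), the limit of the polynomial candidates is a Boolean combination of linear constraints.

The normalized algorithm has neither defect, and it does not need bounded inputs. The hypothesis below is comparable to the condition at infinity used in [16].

**Theorem 5 (Completeness of normalized NIL).** *Let $A,B\subset\mathbb R^n$ be nonempty sets with $\Gamma=\inf_{A\times B}\angle>0$. There are $m_0=m_0(n,\Gamma)$ and $\varepsilon_m=O(\sqrt{(\log m)/m})$ such that, for $m\ge m_0$ and every sample $S$:*

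1. *The candidate $g_S$ exists. Its sign at $x$ is the label of the $\angle$-nearest sample point whenever $|\angle(x,S\cap A)-\angle(x,S\cap B)|>2\varepsilon_m$.*
2. *Every zero of $g_S$ is at distance at least $\Gamma/2-\varepsilon_m$ from $S$.*

*Normalized NIL returns an interpolant within $O_n(\Gamma^{-n})$ rounds, even if the degree $m\ge m_0$ changes from round to round.*

Raising the degree in every round, and skipping infeasible degrees, therefore gives a complete procedure for such sets with no degree parameter.

## 5 Benchmark Examples

The table applies Theorems 2 and 3 with $\beta=\theta$. Its last two rows are benchmarks from [2]. In Face, $A$ consists of the unit discs centred at $(\pm4,0)$, and $B$ is the disc $\|x\|\le8$ minus the open discs of radius $3$ with those centres. In Parallel halfplane we take $x_2-x_1\ge1$ and $x_2-x_1\le-1$, both cut to $\|x\|\le8$.

| Name | Strict cascade | Consequence |
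|---|---|---|
| $[0,1]$ against $[2,3]$ | no cascade exists | $N_m\le m^{O(1)}$ |
| Example 1 | $1,\ 2,\ 5$ | $\Lambda^\circ=\Lambda=11/5$ |
| Face | $(0,0),(3,0),(8,0)$ | $\Lambda^\circ\ge5/2$ |
| Parallel halfplane | $(1,-1),(0,2),(6,4)$ | $\Lambda^\circ\ge9/5$ |

Strictness is an open condition, so these cascades can be moved into the interior. The last row shows that exponentially many rounds can occur even when a linear interpolant exists. Face, which illustrates robustness in [2], also satisfies Theorem 4(b) with the labels exchanged.

Each listed cascade has $z_0\cdot z_2\ge0$ and $z_1\cdot z_2>\max\{\|z_0\|^2,\|z_1\|^2,z_0\cdot z_2\}$. These inequalities are invariant under scaling, so no fixed choice of $\beta,\theta>0$ avoids the exponential growth.

## 6 Perturbations in Parameters

The gap between $\Lambda^\circ$ and $\Lambda$ disappears under perturbation. Let $A_\epsilon$ and $B_\epsilon$ be the closed $\epsilon$-neighbourhoods of $A$ and $B$, and fix $0<\epsilon_0<\operatorname{dist}(A,B)/2$.

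**Corollary 1 (Exact rates).** *Let $A$ and $B$ be semialgebraic. For all but finitely many $\epsilon\in[0,\epsilon_0]$, the pair $(A_\epsilon,B_\epsilon)$ has $\Lambda^\circ=\Lambda$. For every pair with $\Lambda^\circ=\Lambda$:*

- *$c_m=(\Lambda+o(1))^{-m}$;*
- *$N_m$ grows exponentially if (2) has a solution, and subexponentially otherwise;*
- *$N_m=(\Lambda+o(1))^m$ if $n=1$.*

*For formulas with rational coefficients, $\Lambda$ is a computable algebraic number.*

## 7 Conclusions

At high degree, an optimal margin in the feature space can give an exponentially small margin in the input space. Cascades determine the worst-case rate and decide whether NIL takes exponentially many rounds. Normalization gives bounds independent of the degree.

For $n\ge2$ we have only located the growth rate of $N_m$ between $\Lambda^\circ$ and $\Lambda^n$. We have also not treated odd degrees with a sign-changing kernel, or the rounding used in the implementation of [2].

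## Appendix A. Proofs of Theorems

### A.1 Estimates Valid for All Samples

**Lemma 1.** *There is $P=O(m^{n/2})$ with $P\ge1$ such that, for large $m$ and all finitely supported $\alpha\ge0$ on $X$,*
$$\Bigl(\sum\alpha_y\rho(y)^m\Bigr)^2\le P\,\Bigl\|\sum\sigma(y)\alpha_y\kappa(y,\cdot)\Bigr\|^2 .$$
*For every sample $S$ there is $G\in\mathbb R[x]_m$ with $\|G\|^2\le P$ and $\sigma G\ge\rho^m$ on $S$.*

*Proof.* Put $p_y=\alpha_y\rho(y)^m$. The squared norm equals
$$\sum_{x,y}\sigma(x)\sigma(y)\,p_xp_y\cos^m\angle(x,y).$$
Partition the unit sphere of $\mathbb R^{n+1}$ into $J=O(m^{n/2})$ parts of diameter at most $m^{-1/2}$. Group the points $x$ by the part containing $\hat x/\rho(x)$.

Within a group, $\cos\angle\ge1-1/(2m)>q$, so the labels agree and $\cos^m\angle\ge1/2$. Every other pair contributes at least $-q^mp_xp_y$. By Cauchy–Schwarz the sum is at least $(1/(2J)-q^m)(\sum p_y)^2$. So $P=4J$ works.

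Let $u$ be the point of least norm in the convex hull of the vectors $\sigma(y)\kappa(y,\cdot)/\rho(y)^m$, $y\in S$. Then $\|u\|^2\ge1/P$, and we take $G=u/\|u\|^2$. ∎

**Lemma 2.** *Let $d_S=\max\{\min_{S\cap A}\rho,\ \min_{S\cap B}\rho\}$. For large $m$ and every sample, $f_S=w+b$ exists and satisfies*
$$\|w\|\le2\sqrt P\,d_S^{-m},\qquad |b|\le2\sqrt P .$$

*Proof.* By symmetry assume $d_S=\min_{S\cap B}\rho$. Then $1+2G/d_S^m$ is feasible, which gives the first bound. Each label has a sample point with $\rho\le d_S$, and there $|w|\le2\sqrt P$. The constraints at these two points give the second bound. ∎

*Proof of Theorem 1.* Let $g=\operatorname{dist}(A,B)$. Since $r_A\le r_B$ and $r_A+r_B\ge g$, we have $r_B\ge g/2$. For $\|x\|\le r$,
$$\frac{\rho(x)^2}{d_S^2}\le1-\frac{r_B^2-r^2}{1+R^2}\le1-\frac{g\,C\log m}{2(1+R^2)\,m}.$$
For large $C$, Lemma 2 then gives $|w|\le1/3$ on this ball. The ball contains a point of $S\cap A$, so $b\ge2/3$, and hence $f_S\ge1/3$ on the ball. The point of $S\cap B$ nearest to the origin lies at distance $C(\log m)/m$ from the ball. ∎

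### A.2 The Structure of Cascades

For a cascade put $d=\max\{\rho(z_0),\rho(z_1)\}$ and $h_j=\omega_j\rho(z_j)$. Then $\ell_j\le h_j\rho$ and $h_1\le1/d$. For $j\ge2$ we have $h_j\le qh_{j-1}$ and $\ell_j(z_j)=L_j=h_j\rho(z_j)\ge1$. It follows that
$$\begin{aligned}
&\ell_0(z_1)=\ell_1(z_0)\le q, &&\ell_j(z_0),\,\ell_j(z_1)\le q\quad(j\ge2),\\
&\omega_j\le h_j^2\le q^2\omega_1\quad(j\ge2),\qquad &&\ell_j(z_i)\le qL_i\quad(j>i\ge2).
\end{aligned}\tag{3}$$

**Lemma 3.** *The length of a cascade is bounded in terms of $q$ and $R$. If $\Lambda>1$, then (2) has a solution. If $1<L<\Lambda^\circ$, then the interior of $X$ contains a strict cascade of height greater than $L$.*

*Proof.* The first claim follows from $(1+R^2)^{-1/2}\le h_k\le q^{k-1}$.

Two operations shorten a cascade and keep its height.

- **Restart.** Suppose $L_j=1$ with $2\le j<k$. Let $p\in\{z_0,z_1\}$ have the label opposite to $z_j$, and pass to $p,z_j,\dots,z_k$. Since $\rho(z_j)=1/h_j>d$, the weights of $z_j,\dots,z_k$ are unchanged and the weight of $p$ decreases.
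- **Shortcut.** Suppose $\ell_i(z_j)=L_j$, where $j-i\ge3$ is odd. If $i\ge1$, delete $z_{i+1},\dots,z_{j-1}$. If $i=0$, pass to $z_1,z_0,z_j,\dots,z_k$. No remaining weight changes.

Prefixes of cascades are cascades. So a shortest cascade of height greater than $1$ has $L_j=1$ for $2\le j<k$, and a restart forces $k=2$. This proves the second claim.

For the third, take an interior cascade of height greater than $L$ to which neither operation applies. Then all $L_j>1$. We claim that, for $1\le j<k$, the point $z_{j+1}$ lies in the closure of
$$O_j=\{x:\ell_j(x)>\ell_i(x)\text{ for all }i<j\}.$$
Regard $\ell_i$ as the seminorm $u\mapsto\omega_i|\hat z_i\cdot u|$ on $\mathbb R^{n+1}$. For $j=1$ let $u=\hat z_2$. For $j\ge2$ let $u=\hat z_{j+1}\pm t\hat z_j$, with $t>0$ small and the sign that of $\hat z_j\cdot\hat z_{j+1}$. Then
$$\ell_j(u)-\ell_i(u)\ge\bigl(\ell_j-\ell_i\bigr)(z_{j+1})+t\,\bigl(\ell_j-\ell_i\bigr)(z_j).$$
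Both differences on the right are nonnegative for $i<j$. For $i\le j-2$ at least one is positive, because no shortcut applies.

In all cases, then, $\ell_j(u)>\ell_i(u)$ for $i\le j-2$, and $\ell_j(u)\ge\ell_{j-1}(u)$. The vectors $\hat z_{j-1}$ and $\hat z_j$ are linearly independent, so a small move orthogonal to $\hat z_{j-1}$ makes the last inequality strict. Rescaling $u$ to have first coordinate $1$ proves the claim.

Now move $z_k$ slightly into $O_{k-1}$, then $z_{k-1}$ into $O_{k-2}$, and so on. The inequalities already made strict are open conditions, so sufficiently small moves preserve them. ∎

### A.3 From Cascades to Long Runs

For $x\ne y$ with $[x,y]\ne0$, the gradient of $\xi\mapsto\log([x,\xi]/[y,\xi])$ at $\xi=x$ is
$$v(x,y)=\frac{x}{\rho(x)^2}-\frac{y}{1+x\cdot y}.$$
This vector is nonzero. Otherwise the affine functions $(1+x\cdot\xi)/\rho(x)^2$ and $(1+y\cdot\xi)/(1+x\cdot y)$ would coincide, which forces $x=y$.

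**Lemma 4.** *Let $z_0,\dots,z_k$ be a strict cascade with $z_k$ in the interior of $X$, and let $1<L<L_k$. Then $c_m\le L^{-m}$ and $N_m=\Omega(L^m)$ for large $m$. The loop with degrees $m_0+2t$ has an infinite run if $m_0$ is large.*

*Proof.* **The classifier of a cascade.** Write $\sigma_j=\sigma(z_j)$ and look for
$$f=b+\sum_j\sigma_jt_j\ell_j^m\quad\text{with}\quad \sigma_jf(z_j)=1\ \text{ for all } j,\qquad \sum_j\sigma_jt_j\omega_j^m=0 .$$
Divide the equation at $z_j$ by $L_j^m$ for $j\ge2$, and divide the last equation by $\omega_1^m$. By (3) and strictness, this linear system converges to
$$\sigma_0b+e_0t_0=1,\qquad -\sigma_0b+e_1t_1=1,\qquad t_0=t_1,\qquad t_j=t_{j-1}\ \ (j\ge2).$$
Here $e_i=\lim\ell_i(z_i)^m\in\{0,1\}$ and $e_0+e_1\ge1$. The limit system is nonsingular, with all $t_j=2/(e_0+e_1)$. So for large $m$ the original system has a solution with $b$ bounded and all $t_j$ near this positive value. By (1), $f$ is the SVM of $\{z_0,\dots,z_k\}$.

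**Moving the last point.** Let $e$ be the unit vector along $v(z_k,z_{k-1})$, and put $x(s)=z_k+se$ for $|s|\le\eta$. Replace $z_k$ by $x(s)$. Write $\ell_{k,s}$ and $f_s$ for the resulting last function and classifier, and let
$$r_s(u)=\ell_{k,s}(x(u))/\ell_{k-1}(x(u)),\qquad\text{so that } r_s(s)=1.$$
Choose $\eta>0$ so small that, for all $|s|,|u|\le\eta$:

- $z_0,\dots,z_{k-1},x(s)$ is a strict cascade in $X$ of height at least $L$;
- $r_s(u)$ and $r_s'(u)$ lie between two positive constants.

The convergence of the linear system is then uniform in $s$. Consider
$$F_s(u)=\frac{\sigma_kf_s(x(u))}{\ell_{k-1}(x(u))^m}=t_kr_s(u)^m-t_{k-1}+E_s(u).$$
The term $E_s$ collects $b$ and the indices $i\le k-2$. By strictness, it and its derivative are exponentially small, uniformly in $s$ and $u$.

For $u\ge s-1/m$, the power $r_s(u)^m$ is bounded below by a positive constant. Hence $F_s'(u)\ge2$ there for large $m$. Put $\delta=L^{-m}$. Since $0<F_s(s)\le\delta$, we obtain, for parameters within $[-\eta,\eta]$,
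$$\sigma_kf_s(x(s-\delta))<0,\qquad \sigma_kf_s(x(u))\ge1\quad(u\ge s+\delta). \tag{4}$$
The first inequality gives $c_m\le\delta$.

Start NIL from $\{z_0,\dots,z_{k-1},x(\eta)\}$ and supply $x(\eta-\delta),x(\eta-2\delta),\dots$ in turn. When $x(s)$ is the newest point, the second inequality in (4) shows that $f_s$ is feasible for the whole sample, so it is still optimal. The first shows that the next point is a counterexample. This run has at least $\lfloor2\eta L^m\rfloor$ rounds.

With degrees $m_0+2t$, use the step $L^{-m_0-2t}$ in round $t$. The steps decrease, so (4) still applies. Their sum is less than $2\eta$ for large $m_0$, so the run never ends. ∎

### A.4 From Fragile Samples to Cascades

**Lemma 5.** *There is $Q_0=m^{O(1)}$ with the following property. If $\operatorname{cl}(S_m)<1/Q_0$ for samples $S_m$ along an infinite sequence of degrees, then some cascade has height at least $\limsup\operatorname{cl}(S_m)^{-1/m}$.*

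*Proof.* Pass to a subsequence that attains the limsup. For a fixed large $m$, write $f=f_{S_m}$ with at most $D$ support vectors. Lemma 2 gives $\sum\alpha_y\le4P$. Put
$$M(x)=\max_y\alpha_y\kappa(y,x),\qquad E=8\sqrt P,\qquad Q=m\bigl(1+Re^R(4P+D)\bigr),\qquad Q_0=QE .$$
Call $x\in S_m$ *tense* if $M(x)>E$ and $|f(x)|\le M(x)/4$. A support vector is tense as soon as $M(x)>E$.

**Step 1: there is a tense point.** Let $x\in S_m$ be at distance $c=\operatorname{cl}(S_m)\le1/m$ from a zero of $f$. For $\|\xi-x\|\le1/m$ and $y\in X$ we have
$$[y,\xi]\le(1+R/m)\max\{1,[y,x]\}.$$
Therefore $\|\nabla f(\xi)\|\le mRe^R(4P+DM(x))$, and
$$1\le|f(x)|\le cQ\max\{1,M(x)\}.$$
Since $cQ<1/E\le1/8$, the point $x$ is tense and $M(x)\ge1/(cQ)$.

**Step 2: tracing back.** At any tense point $x$ we have $|w(x)|\le|f(x)|+|b|\le M(x)/2$. One of the two labels contributes at least $M(x)$ in absolute value to $w(x)$, so each contributes at least $M(x)/2$. Hence $x$ has a *parent*: a support vector $y$ of the opposite label with
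$$\alpha_y\kappa(y,x)\ge M(x)/(2D).$$
For the parent,
$$\frac{M(y)}{\rho(y)^m}\ge\alpha_y\rho(y)^m\ge\frac{q^{-m}}{2D}\cdot\frac{M(x)}{\rho(x)^m}.$$
The quotient $M/\rho^m$ is at least $(1+R^2)^{-m/2}$ at tense points and at most $4P(1+R^2)^{m/2}$ everywhere. So taking parents repeatedly reaches a non-tense support vector, within a number of steps bounded independently of $m$.

We obtain an alternating sequence $y_1,\dots,y_k$ with $k\ge2$. Its last point is the one from Step 1, each $y_{j-1}$ is the parent of the tense point $y_j$, and $\alpha_{y_1}\rho(y_1)^{2m}\le M(y_1)\le E$.

Let $y_0$ have the largest multiplier among the points whose label is opposite to that of $y_1$. By (1), $\alpha_{y_0}\ge\sum\alpha_y/(2D)$. Lemma 1 gives
$$\alpha_{y_0}^2\rho(y_0)^{2m}\le P\sum\alpha_y\le2DP\,\alpha_{y_0}.$$

**Step 3: the limit.** Pass to a subsequence on which $k$ is constant and
$$y_j\to z_j,\qquad \alpha_{y_i}^{1/m}\to a_i\ \ (0\le i<k),\qquad M(y_j)^{1/m}\to\mu_j\ \ (2\le j\le k).$$
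Polynomial factors disappear under $m$-th roots. Thus $\mu_k\ge\limsup\operatorname{cl}(S_m)^{-1/m}$, and
$$a_1\le a_0\le\rho(z_0)^{-2},\qquad a_1\le\rho(z_1)^{-2},$$
$$\mu_j=a_{j-1}[z_{j-1},z_j]\ge1,\qquad \mu_j\ge a_i[z_i,z_j]\quad(0\le i<k).$$
In particular all $a_i$ are positive.

Define $\omega_i$ and $L_j$ from $z_0,\dots,z_k$ as in Definition 1, and put $\tau_i=\omega_i/a_i$. The first line gives $\tau_1\ge\max\{1,\tau_0\}$. The second gives $L_j=\tau_{j-1}\mu_j$. Taking $i=j$ in it, for $2\le j<k$, yields
$$\omega_j=\tau_{j-1}\mu_j/\rho(z_j)^2\ge\tau_{j-1}a_j.$$
So the $\tau_i$ are nondecreasing. Consequently $L_j\ge\mu_j\ge1$, and for $i<j$,
$$L_j\ge\tau_ia_i[z_i,z_j]=\ell_i(z_j).$$
Hence $z_0,\dots,z_k$ is a cascade of height at least $\mu_k$. ∎

*Proof of Theorems 2 and 3.* If $\Lambda^\circ=1$, the lower bounds follow from $c_m\le2R$ and $N_m\ge1$. Otherwise Lemmas 3 and 4 give the lower bounds and the infinite run. Lemma 5 gives both upper bounds on $1/c_m$.

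The segment from a counterexample to any current sample point of the same label contains a zero of $f_S$. So counterexamples with equal labels from different rounds are at least $c_m$ apart. Comparing volumes gives
$$N_m\le1+2(1+2R/c_m)^n,$$
which yields both upper bounds on $N_m$. ∎

### A.5 Fixed Samples

*Proof of Theorem 4.* **(a)** Fix $S$. The Gram matrix of the vectors $\kappa(y,\cdot)/\rho(y)^m$, $y\in S$, tends to the identity. So for large $m$ and each nonempty $T\subseteq S$, the equations in (1) with support $T$ have a unique solution.

By Cramer's rule, the entries of this solution and the slacks $\sigma(x)f(x)-1$ are quotients of finite sums $\sum_j c_j\lambda_j^m$. The bases $\lambda_j$ are products of the brackets $[y,y']$, $y,y'\in S$. Such a quotient either vanishes identically or is asymptotic to $Ca^m$ with $C\ne0$, so its sign is eventually constant.

It follows that the set $T$ of support vectors is eventually constant, and
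$$\alpha_y\sim C_ya_y^m\qquad(y\in T).$$
Here $C_y>0$, and $a_y$ is a product of integer powers of the brackets of $S$.

The bias, combined with the term of $y=0$ if there is one, is zero or asymptotic to some $C_*a_*^m$. Outside finitely many hyperplanes, the numbers $a_y[y,x]$ for $y\in T\setminus\{0\}$ and $a_*$ are distinct and nonzero. The largest one determines the eventual sign of $f_S(x)$.

**(b)** Call $S$ *generic* if its brackets $[y,y']$, indexed by unordered pairs including $y=y'$, are nonzero and multiplicatively independent. The polynomials $1+y\cdot y'$ and $1+\|y\|^2$ are irreducible over $\mathbb R$ and pairwise non-proportional. So each of the countably many multiplicative relations holds only on a null set, and almost every sample is generic.

Take $\zeta$ so small that each label occurs at least twice in a $\zeta$-dense sample. Put $\mu(x)=\max_{y\in T}a_y[y,x]$. The following two steps prove (b).

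**Step 1: if $S$ is generic, $x\in T$ and $\mu=\mu(x)>1$, then $\operatorname{cl}(S)\le\mu^{-m}$ for large $m$.**

Let $\tilde f=\tilde w+\tilde b$ be the SVM of $S\setminus\{x\}$, with multipliers $\tilde\alpha$ and $\tilde\alpha_x=0$. By (1),
$$\|w-\tilde w\|^2=\sum_{y\in S}(\alpha_y-\tilde\alpha_y)\,\sigma(y)\bigl(f_S-\tilde f\bigr)(y).$$
By feasibility and complementarity, the terms with $y\ne x$ are nonpositive. With Lemma 2 this gives
$$\|w-\tilde w\|^2\le\alpha_x\bigl(\rho(x)^m\|w-\tilde w\|+4\sqrt P\bigr).$$
Let $H=(\mu/\rho(x))^m$. Then $\alpha_x\rho(x)^m=O(H)$, and $\alpha_x\sqrt P=O(H^2)$ because $\mu>1$. Hence $\|w-\tilde w\|=O(H)$. Since the normalized Gram matrix tends to the identity, $|\alpha_y-\tilde\alpha_y|\rho(y)^m=O(H)$, and so
$$|\alpha_y-\tilde\alpha_y|\,\kappa(y,x)=O\bigl(\mu^m\cos^m\angle(x,y)\bigr)=o(\mu^m)\qquad(y\ne x).$$

Suppose $y\ne x$ satisfies $a_y[y,x]=\mu$. Then $\tilde\alpha_y\sim C_ya_y^m$, so $a_y$ is a product of integer powers of brackets of $S\setminus\{x\}$. Two such points $y,y'$ would give the nontrivial relation $a_y[y,x]=a_{y'}[y',x]$. So there is at most one.

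The terms of order $\mu^m$ in $f_S(x)=\pm1$ must cancel. Hence there are exactly two, those of $x$ and of one point $y$, with opposite labels and $C_x=C_y$. Uniformly for $\|\xi-x\|\le\mu^{-m}$,
$$\nabla f_S(\xi)=\sigma(x)\,C_x\,m\mu^m\bigl(v(x,y)+o(1)\bigr).$$
As $v(x,y)\ne0$ and $|f_S(x)|=1$, the function $f_S$ changes sign in this ball.

**Step 2: there are $\lambda>1$ and $\zeta>0$ such that every $\zeta$-dense sample has $\max_T\mu\ge\lambda$.**

Otherwise there is a sequence of samples with $\zeta\to0$ and $\limsup\max_T\mu\le1$. Consider one of them. Let $y$ be a point of $S\cap B$ nearest to the origin, and let $d=\rho(y)$. For small $\zeta$, some point of $S\cap A$ is strictly nearer, and $w$ tends to $0$ there by Lemma 2. So $b\ge1-o(1)$ and $w(y)\le-2+o(1)$ as $m\to\infty$.

Thus $a_{y'}[y',y]\ge1$ for some $y'\in T$. Lemmas 1 and 2 give $a_{y'}\rho(y')\le1/d$. Together these force $y'=y$ and $a_y=d^{-2}$. Also $a_p\le d^{-2}$ for all $p\in T$, since $\sum\alpha_p=\|w\|^2$.

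Along a subsequence of the samples, $y$ converges to a point $y_*\ne0$ of $B$ nearest to the origin. Choose $t>1$ with $ty_*\in A$, and points $x\in S\cap A$ converging to $ty_*$. Eventually $[y,x]/d^2>1$. Since $x$ is classified correctly and $|b|\le2\sqrt P$, some $p\in T\cap A$ has
$$a_p[p,x]\ge[y,x]/d^2.$$
Both $a_p\rho(p)^2$ and $[y,p]/d^2$ are at most $\mu(p)$. Passing to a further subsequence, we find a limit point $p\in A$ with
$$p\cdot y_*\le\|y_*\|^2,\qquad \frac{|1+t\,p\cdot y_*|}{\max\{\rho(p)^2,\rho(y_*)^2\}}\ge\frac{1+t\|y_*\|^2}{\rho(y_*)^2}. \tag{5}$$

If $1+t\,p\cdot y_*\ge0$, then (5) forces $p\cdot y_*=\|y_*\|^2$ and $\|p\|\le\|y_*\|$. So $p=y_*$, contradicting $A\cap B=\emptyset$.

If $1+t\,p\cdot y_*<0$, then the hypothesis gives $\|y_*\|\ge1$. The numerator on the left of (5) is less than $t\|p\|\|y_*\|$, and $r/(1+r^2)$ decreases for $r\ge1$. So the left side is less than $t\|y_*\|^2/\rho(y_*)^2$, again a contradiction. ∎

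### A.6 The Normalized Algorithm

*Proof of Theorem 5.* Lemma 1 uses only the bound $q<1$, which is available because $\Gamma>0$. So $g_S$ exists and $\|g_S\|^2\le P$. Its optimality conditions give
$$\frac{g_S(x)}{\rho(x)^m}=\sum_{y\in S}\sigma(y)\,p_y\cos^m\angle(x,y),\qquad p_y\ge0,\qquad \sum p_y=\|g_S\|^2\le P .$$
Let $\varepsilon=\varepsilon_m=\sqrt{2\ln(2P)/m}$, so that $\cos^m\varepsilon\le1/(2P)$. Take $m_0$ so large that $\varepsilon\le\Gamma/4$. At a sample point, the terms at angle greater than $\varepsilon$ contribute at most $1/2$. So the points of the same label within angle $\varepsilon$ have total weight at least $1/2$.

Let $x$ be at angle $t$ from the sample points of label $s$, and at angle $t'>t+2\varepsilon$ from the others. Since $\cos t'<\cos(t+\varepsilon)\cos\varepsilon$,
$$\frac{s\,g_S(x)}{\rho(x)^m}\ge\tfrac12\cos^m(t+\varepsilon)-P\cos^mt'>0 .$$
This proves claim 1. At a zero of $g_S$, the two angles differ by at most $2\varepsilon$ and sum to at least $\Gamma$, which proves claim 2.

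A counterexample is at angle at least $\Gamma$ from the sample points of the other label. By claim 1, it is at angle at least $\Gamma-2\varepsilon\ge\Gamma/2$ from those of its own label. Counterexamples from different rounds therefore form a $\Gamma/2$-separated subset of projective $n$-space, and such a set has $O_n(\Gamma^{-n})$ points. ∎

### A.7 The Corollary and the Example

*Proof of Corollary 1.* By Lemma 3, cascades of $(A_\epsilon,B_\epsilon)$ have bounded length for $\epsilon\le\epsilon_0$. So $\Lambda(\epsilon)$ is first-order definable over the reals. It is therefore semialgebraic and has finitely many discontinuities. For $\epsilon'<\epsilon$ we have
$$\Lambda(\epsilon')\le\Lambda^\circ(\epsilon)\le\Lambda(\epsilon).$$
Hence $\Lambda^\circ=\Lambda$ at every positive point of continuity. The rates follow from Theorems 2 and 3 and Lemma 3. For rational formulas, quantifier elimination computes bounds for $q$ and $R$, then a bound on the length, and then $\Lambda$. ∎

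*Proof of Example 1.* All points are nonnegative. The cascade conditions at $z_2$ force $z_0<z_1<z_2$. Since $\ell_2/\ell_1$ is increasing and equals $1$ at $z_2$, a further point would satisfy $z_3>z_2$. So the cascades are exactly the triples in $[0,1]\times[2,3]\times[4,5]$. All are strict, and their heights $(1+z_1z_2)/(1+z_1^2)$ range over $[13/10,\,11/5]$. None remains if $[4,5]$ is deleted. Theorem 3 now gives the claims about rounds.

Suppose a sample misses one of the outer intervals. The SVM of its closest pair of opposite labels is monotone on $[0,5]$. So it is feasible for the whole sample, equals $f_S$, and is not an interpolant.

Otherwise let $z_0=\max(S\cap[0,1])$, $z_1=\min(S\cap[2,3])$ and $z_2=\min(S\cap[4,5])$. Let $f$ be the SVM of this triple. The linear system in Lemma 4 converges uniformly over all such triples, with $t_j\to2$, and
$$f'(x)=m\sum_{j=0}^2(-1)^j\,t_j\,\ell_j(x)^m\frac{z_j}{1+z_jx}.$$
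On $[0,5]$ the last factors increase with $j$, with gaps bounded below, and $\ell_0\le\ell_1$. The ratio $\ell_2/\ell_1$ is uniformly less than $1$ on $[0,3]$ and at least $1$ on $[z_2,5]$. So for large $m$,
$$f'<0\ \text{ on }[0,3],\qquad f'=\Omega(mL_2^m)\ \text{ on }[z_2-L_2^{-m},\,5].$$
Hence $f$ is feasible for $S$, so $f=f_S$, and it has a zero within $L_2^{-m}\le1.3^{-m}$ of $z_2$.

Finally, run the construction of Lemma 4 with $z_1=2$ and $z_2$ close to $5$. Every candidate is then at most $-1$ on all of $B$, so only one entailment ever fails. The lower bound therefore holds under both conventions of Sect. 3.1. ∎
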